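# Free mutual information and higher-point OTOCs beyond Pauli spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vardhan and Wang expressed the infinite-temperature free mutual information (FMI) of two observables as a Coulomb energy, and as a harmonic sum of squared out-of-time-ordered correlators (OTOCs). Their formula requires Pauli spectra, a lower bound on level spacings, and exponentially fine coarse-graining. We prove that it survives as a lower bound, with the same coefficients, for all traceless operators of norm at most one. If moments up to order $N$ are resolved to accuracy $\delta$ in dimension $d$, the FMI is at least the smallest Coulomb energy on the circle compatible with the first $N$ OTOCs to that accuracy, up to an error $O(d^{-1}\log^2 d\,\log(dN/\delta))$. Pauli spectra attain this bound as $d\to\infty$ at fixed $N$ and $\delta$, even with degeneracies. For general spectra, the OTOCs give no corresponding upper bound. We also extend the Coulomb gas formula to polynomial regulators, for Pauli spectra with inverse-polynomial level spacings, and deduce a sharp inequality for orbital free entropy.

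## 1 Introduction and summary of results

Under chaotic evolution, an operator $A(t)$ gradually loses its algebraic relations with a fixed operator $B$. One way to follow this process is to ask how likely a random unitary conjugate of $A$ is to reproduce the joint moments of $A(t)$ and $B$. The free mutual information $I_{\delta,N}$ of Vardhan and Wang [1] is $-4/d^2$ times the logarithm of this probability. Here $d$ is the Hilbert space dimension, and moments up to order $N$ are matched to accuracy $\delta$. Another way, closer to experiment, is to track the higher-point correlators
$$
c_n\equiv{\rm OTOC}_n=\tfrac1d{\rm Tr}\,[(A(t)B)^n].
$$

The main result of [1] connects the two. Suppose that $A$ and $B$ have Pauli spectra, meaning that they are traceless Hermitian involutions. Let $x_1,\dots,x_{d/2}$ be the real parts of the conjugate pairs of eigenvalues of $A(t)B$. Then
$$
I_{\delta,N}\approx\mathcal C\equiv-\frac4{d^2}\sum_{i\ne j}\log|x_i-x_j|-\log2\approx\sum_n\frac2n\,c_n^2, \tag{1.1}
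$$
with the last sum suitably truncated. The first relation is Theorem 3.1 of [1]. It assumes $\delta\asymp e^{-d^\alpha}$ with $0<\alpha<1$, $N$ a large constant times $1/\delta$, and $\min_{i\ne j}|x_i-x_j|\ge e^{-d^{o(1)}}$.

The asymptotic counterpart of the FMI is the orbital free entropy [3, 4]. For two projections it is given by a logarithmic energy, through the large deviation principle of Hiai and Petz [2]. Its relation to Voiculescu's liberation mutual information in that case is studied in [5–7]. These formulas use the fact that two projections split into $2\times2$ blocks, which fails once an observable has three levels. For general operators, a direct application of concentration of measure, or of the transportation inequality of [3], gives a lower bound of order $|c_n|^2/n^2$, for one $n$ at a time.

This leaves three questions:

(i) Does the harmonic OTOC sum control the FMI for general spectra?

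(ii) What is the best conclusion about the FMI that can be drawn from finitely many OTOCs?

(iii) What replaces (1.1) for degenerate spectra or moderate regulators?

Our main result, Theorem 3.5, answers (i). For **any traceless $A,B$ with $\|A\|,\|B\|\le1$**, Hermitian or not,
$$
I_{\delta,N}\ \ge\ \sum_{n=1}^N\frac2n\,(|c_n|-\delta)_+^2\;-\;C\,\frac{\log^2d\,\log(dN/\delta)}{d}, \tag{1.2}
$$
where $C$ is an absolute constant. This covers normalized higher-spin operators, qudit clock operators and normalized sums of Paulis, under any dynamics. The theorem in fact replaces the sum by a quantity $\mathcal J_{\delta,N}$ that is at least as large. It is the least Coulomb energy of a probability measure on the circle whose first $N$ moments are within $\delta$ of the $c_n$.

Our other results are as follows.

1. For Pauli spectra, $I_{\delta,N}$ equals $\mathcal J_{\delta,N}$ up to an error $O(\delta^{-1}d^{-1/2}\log^{3/2}(dN/\delta))$, with no assumption on spacings (Theorem 4.1). Thus, at fixed $N,\delta$ and large $d$, Paulis minimize the FMI among traceless Hermitian contractions with given OTOCs. This answers (ii) for that class.
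2. For Pauli spectra with distinct $x_i$, both relations in (1.1) hold with an explicit error for all regulators (Theorem 4.2). This contains Theorem 3.1 of [1]. For inverse-polynomial spacings, polynomial regulators give an error $O(\log d/d)$. Together with the first point, this addresses (iii).
3. Orbital free entropy satisfies $-\chi_{\rm orb}\ge\sum_n|\tau((ab)^n)|^2/(2n)$ for all centered contractions $a,b$ in the two algebras (Corollary 5.1).

The proof of (1.2) avoids computing an eigenvalue density. For unitary $A$ and $B$, the eigenangle distribution of $UAU^\dagger B$ is a regularized Vandermonde factor times a log-concave measure. Tracelessness forces the typical spectrum to be almost equally spaced, and there the Vandermonde factor is almost stationary. The log-concave factor is then almost stationary too, so it cannot favor any atypical spectrum. The maximum principle extends the resulting estimate from unitaries to contractions. The use of log-concavity is motivated by work on the additive Horn problem [15, 16].

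Section 2 fixes the definitions, and Section 3 proves the general bound. Section 4 treats Pauli spectra. Section 5 collects consequences, and Section 6 lists open questions. Two lemmas are proved in the appendices.

## 2 Free mutual information and Coulomb energy

Throughout, $d\ge2$, $N\ge1$, $0<\delta\le1$ and
$$
L=\log(dN/\delta).
$$
The letter $C$ denotes absolute constants that may change between occurrences. We write ${\rm tr}=d^{-1}{\rm Tr}$, and call a matrix of operator norm at most one a contraction.

Let $A,B$ be contractions and let $A(t)$ be any unitary conjugate of $A$. Put $\tilde A=UAU^\dagger$ with $U$ Haar-random. The definition of [1], with the maximally mixed reference state, is
$$
I_{\delta,N}(A(t):B)=-\frac4{d^2}\log\mathbb P\Big(\,|{\rm tr}\,w(\tilde A,B)-{\rm tr}\,w(A(t),B)|<\delta\ \text{ for all }w\Big).
$$
Here $w(a,b)=a^{m_1}b^{n_1}\cdots a^{m_k}b^{n_k}$ runs over words with $k\le N$ and positive exponents. The event in this definition implies
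$$
|{\rm tr}(\tilde AB)^n-c_n|<\delta\qquad(1\le n\le N), \tag{2.1}
$$
and for involutions it is equivalent to (2.1).

For a probability measure $\mu$ on the unit circle $\mathbb T$, set $\hat\mu(n)=\int z^n\,d\mu$ and
$$
\mathcal E(\mu)=\sum_{n\ge1}\frac2n|\hat\mu(n)|^2=-2\iint\log|z-z'|\,d\mu(z)\,d\mu(z').
$$
If $W$ is a contraction with eigenvalues $z_a$ and $0<r<1$, let $\mu_{W,r}$ be the average of the Poisson kernels with poles $rz_a$. Its moments are $r^n\,{\rm tr}\,W^n$, so
$$
\mathcal E_r(W)\equiv\mathcal E(\mu_{W,r})=\sum_{n\ge1}\frac2n r^{2n}|{\rm tr}\,W^n|^2=-\frac2{d^2}\sum_{a,b}\log|1-r^2z_a\bar z_b|\ \le\ 2\log\frac1{1-r}. \tag{2.2}
$$
As $r\to1$, these measures converge weakly to a measure $\mu_{W,1}$ with moments ${\rm tr}\,W^n$.

The least energy compatible with the OTOCs is
$$
\mathcal J_{\delta,N}=\min\big\{\mathcal E(\mu):\ |\hat\mu(n)-c_n|\le\delta\ \text{ for }1\le n\le N\big\}.
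$$
This makes sense for every $\delta\ge0$. Indeed, the constraint set is weakly compact and contains $\mu_{A(t)B,1}$, and $\mathcal E$ is lower semicontinuous. Dropping the terms with $n>N$ gives
$$
\mathcal J_{\delta,N}\ge\sum_{n=1}^N\frac2n(|c_n|-\delta)_+^2. \tag{2.3}
$$

**Lemma 2.1.** *For $\delta'\ge\delta/2$, we have $\mathcal J_{\delta',N}\le2L$ and $|\mathcal J_{\delta',N}-\mathcal J_{\delta,N}|\le4L|\delta'-\delta|/\delta$.*

*Proof.* The measure $\mu_{A(t)B,r}$ with $r=1-\delta/(2N)$ is admissible at tolerance $\delta/2$. Its energy is at most $2L$ by (2.2). The function $\delta'\mapsto\mathcal J_{\delta',N}$ is nonnegative and nonincreasing, and it is convex because $\mathcal E$ is convex. The slope of its chord between $\delta$ and $\delta'$ therefore lies between $0$ and the slope for $\delta'=\delta/2$, which is at least $-4L/\delta$. ∎

## 3 A Coulomb gas bound for general spectra

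We will bound the exponential moment of $\frac{d^2}4\mathcal E_r(\tilde AB)$, first for unitaries and then for contractions. Markov's inequality will then bound the FMI.

### 3.1 Products of unitaries

For a unitary $W$ with eigenvalues $z_a$, define
$$
\Delta_\eta(W)=\prod_{a<b}\big(\eta^2+|z_a-z_b|^2\big)^{1/2},\qquad \Delta=\Delta_0 .
$$
If $\eta=r^{-1}-r$, then $|1-r^2z_a\bar z_b|^2=r^2(\eta^2+|z_a-z_b|^2)$. Thus (2.2) becomes
$$
\exp\Big(\frac{d^2}4\mathcal E_r(W)\Big)=\frac{r^{-d^2/2}\,\eta^{-d/2}}{\Delta_\eta(W)}. \tag{3.1}
$$

Conjugacy classes of $SU(d)$ are parametrized, through $\theta\mapsto{\rm diag}(e^{i\theta_j})$, by the simplex
$$
\mathfrak A=\Big\{\theta\in\mathbb R^d:\ \theta_1\ge\dots\ge\theta_d\ge\theta_1-2\pi,\ \ \textstyle\sum_i\theta_i=0\Big\}.
$$
We extend the indices by $\theta_{i+d}=\theta_i-2\pi$, and regard class functions as functions on $\mathfrak A$. For $A,B\in SU(d)$, let $P_{A,B}$ be the law on $\mathfrak A$ of the class of $\tilde AB$.

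A finite measure is *log-concave* if it has a log-concave density on some affine subspace. We use the following results of Prékopa and Borell [17]. Log-concave probability measures are preserved by affine maps and by weak limits. Moreover, if $\omega$ is log-concave, $0<s<1$, and nonnegative Borel functions satisfy $h((1-s)x+sy)\ge f(x)^{1-s}g(y)^s$ on its support, then
$$
\int h\,d\omega\ge\Big(\int f\,d\omega\Big)^{1-s}\Big(\int g\,d\omega\Big)^s. \tag{3.2}
$$

The next two lemmas are proved in Appendices A and B.

**Lemma 3.1.** *For all $A,B\in SU(d)$ and $\eta>0$, the measure $\Delta_\eta(\theta)^{-1}P_{A,B}(d\theta)$ is log-concave.*

**Lemma 3.2.** *Let $d\ge4$, and let $A,B\in SU(d)$ satisfy $|{\rm Tr}A|,|{\rm Tr}B|\le2$. For some $D$ with $1\le D\le C\log^2d$, the set*
$$
\mathcal G=\Big\{\theta\in\mathfrak A:\ \Big|\theta_i-\theta_{i+k}-\frac{2\pi k}d\Big|\le\frac{2\pi D}d\ \text{ for all } i\text{ and }1\le k<d\Big\}
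$$
*has $P_{A,B}(\mathcal G)\ge1/2$.*

Together they control an expectation that is sensitive to extremely rare spectra.

**Proposition 3.3.** *Let $d\ge4$ and $0<\eta\le1$. If $A,B$ are unitary and $|{\rm Tr}A|,|{\rm Tr}B|\le2$, then*
$$
\mathbb E\,\Delta_\eta(\tilde AB)^{-1}\le\exp\big(Cd\log^2d\,\log(d/\eta)\big).
$$

*Proof.* After multiplying by phases, we may take $A,B\in SU(d)$. Put $s=1/d$. We claim that for $\theta\in\mathcal G$, arbitrary $\xi\in\mathfrak A$, and $\theta'=(1-s)\theta+s\xi$,
$$
\log\Delta_\eta(\theta')\ge(1-s)\log\Delta_\eta(\theta)-sK,\qquad K=CdD\log(d/\eta). \tag{3.3}
$$

Write
$$
\phi(u)=\tfrac12\log\big(\eta^2+4\sin^2\tfrac u2\big),\qquad \Phi_k(\theta)=\sum_{i=1}^d\phi(\theta_i-\theta_{i+k}).
$$
Then $\log\Delta_\eta=\frac12\sum_{k=1}^{d-1}\Phi_k$ and $\Phi_k=\Phi_{d-k}$. Fix $k\le d/2$, and set
$$
u_i=\theta_i-\theta_{i+k},\qquad v_i=\xi_i-\xi_{i+k},\qquad u_i'=(1-s)u_i+sv_i .
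$$
All these numbers lie in $[0,2\pi]$, and
$$
\sum_{i=1}^d u_i=\sum_{i=1}^d v_i=2\pi k. \tag{3.4}
$$

*The case $k\le4D$.* Concavity of the sine gives $\sin(u_i'/2)\ge(1-s)\sin(u_i/2)$. Hence $\phi(u_i')\ge\phi(u_i)+\log(1-s)\ge\phi(u_i)-2s$. Since $\phi\ge\log\eta$,
$$
\Phi_k(\theta')-(1-s)\Phi_k(\theta)\ge-sd\,\big(2+\log(1/\eta)\big). \tag{3.5}
$$

*The case $4D<k\le d/2$.* Put $\bar u=2\pi k/d$. Both $u_i$ and $u_i'$ are within $4\pi D/d<\bar u/2$ of $\bar u$. On $[\bar u/2,3\bar u/2]\subset(0,3\pi/2]$ we have $|\phi'|\le Cd/k$ and $|\phi''|\le Cd^2/k^2$, uniformly in $\eta$. By the mean value theorem,
$$
\phi(u_i')-\phi(u_i)=s(v_i-u_i)\big[\phi'(\bar u)+O(dD/k^2)\big],\qquad \phi(u_i)=\phi(\bar u)+O(D/k).
$$
By (3.4), the terms containing $\phi'(\bar u)$ sum to zero over $i$, and $\sum_i|v_i-u_i|\le4\pi k$. Therefore
$$
\Phi_k(\theta')-(1-s)\Phi_k(\theta)\ge sd\,\phi(2\pi k/d)-CsdD/k. \tag{3.6}
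$$

Finally, $\prod_{k=1}^{d-1}2\sin(\pi k/d)=d$ and each factor is at most $2$. It follows that
$$
\sum_{4D<k<d-4D}\phi(2\pi k/d)\ge-8D\log2 .
$$
Summing (3.5) and (3.6) over $k$ proves (3.3).

Now apply (3.2) to $\omega=\Delta_\eta^{-1}P_{A,B}$, with $h=\Delta_\eta$, $f=\Delta_\eta\mathbf 1_{\mathcal G}$ and $g=e^{-K}$. We obtain
$$
1\ge P_{A,B}(\mathcal G)^{1-s}\big(e^{-K}\omega(\mathfrak A)\big)^s .
$$
Thus $\mathbb E\,\Delta_\eta^{-1}=\omega(\mathfrak A)\le2^de^K$. ∎

### 3.2 From unitaries to contractions

**Proposition 3.4.** *If $A,B$ are traceless contractions and $1-1/d\le r<1$, then*
$$
F(A,B)\equiv\mathbb E\exp\Big(\frac{d^2}4\mathcal E_r(\tilde AB)\Big)\le\exp\Big(Cd\log^2d\,\log\frac1{1-r}\Big).
$$

*Proof.* For $d\le3$ this follows from (2.2), so let $d\ge4$. Then $\eta=r^{-1}-r$ lies in $[1-r,1]$, and $r^{-d^2/2}\le e^d$. By (3.1) and Proposition 3.3, the stated bound holds for unitaries whose traces have modulus at most $2$. It remains to reduce to that case.

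The function $F$ is continuous on pairs of contractions. On any disc of contractions $\zeta\mapsto A+\zeta X$, the series (2.2) is a uniformly convergent sum of squared moduli of polynomials in $\zeta$. It is therefore subharmonic, and so is $F(A+\zeta X,B)$.

Fix a contraction $B$. Among the traceless contractions that maximize $F(\cdot,B)$, choose one, $A_*$, of largest Hilbert–Schmidt norm. Write its singular value decomposition as $A_*=\sum_j s_ju_jv_j^\dagger$, with $s_1\le s_2\le\cdots$.

Suppose that $s_2<1$. Some nonzero linear combination $X$ of $u_1v_1^\dagger$ and $u_2v_2^\dagger$ is traceless, and $A_*+\zeta X$ is then a traceless contraction for small $|\zeta|$. By the maximum principle, $F$ is constant on this disc. The Hilbert–Schmidt norm increases somewhere on the disc, which is a contradiction.

Hence $s_2=\dots=s_d=1$. Replace $s_1$ by a complex variable $\zeta$ with $|\zeta|\le1$. The maximum of $F$ on this disc is attained at some $|\zeta|=1$. This gives a unitary $A'$ with $|{\rm Tr}A'|\le2$ and $F(A',B)\ge F(A_*,B)$. Repeat the argument for $B$, with $A'$ fixed. ∎

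### 3.3 The bound on the free mutual information

Take $r=1-e^{-L}=1-\delta/(dN)$. On the event (2.1), the first $N$ moments of $\mu_{\tilde AB,r}$ are within $\delta+N(1-r)=\delta(1+1/d)$ of the $c_n$. By Lemma 2.1, on this event
$$
\mathcal E_r(\tilde AB)\ge\mathcal J_{\delta,N}-4L/d .
$$
Markov's inequality therefore gives
$$
I_{\delta,N}\ge\mathcal J_{\delta,N}-\frac{4L}d-\frac4{d^2}\log F(A,B). \tag{3.7}
$$
Inserting Proposition 3.4 and (2.3) proves our main theorem.

**Theorem 3.5.** *Let $A,B$ be traceless $d\times d$ matrices with $\|A\|,\|B\|\le1$, and let $A(t)$ be any unitary conjugate of $A$. For all $d\ge2$, $N\ge1$ and $0<\delta\le1$,*
$$
I_{\delta,N}(A(t):B)\ \ge\ \mathcal J_{\delta,N}-C\frac{L\log^2d}d\ \ge\ \sum_{n=1}^N\frac2n\big(|{\rm OTOC}_n|-\delta\big)_+^2-C\frac{L\log^2d}d .
$$

The error tends to zero whenever $\log(N/\delta)=o(d/\log^2d)$. This includes fixed regulators, polynomial regulators and those of [1].

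## 4 Explicit formulas for Pauli spectra

In this section $d=2m$, and $A,B$ are traceless Hermitian involutions. The eigenvalues of $A(t)B$ form $m$ pairs $z_j,\bar z_j$, and $x_j={\rm Re}\,z_j$. We state two theorems and then derive them.

**Theorem 4.1.** *For every such pair, including those with degenerate $x_j$,*
$$
-C\frac Ld\ \le\ I_{\delta,N}-\mathcal J_{\delta,N}\ \le\ C\frac{L^{3/2}}{\delta\sqrt d}.
$$

At fixed $N$ and $\delta$, the large-$d$ limit of this statement can also be obtained from [2]. The finite-$d$ estimate allows both regulators to vary with $d$.

**Theorem 4.2.** *Suppose in addition that the $x_j$ are distinct. Let $\mathcal C$ be as in (1.1), and set*
$$
S_N=\sum_{n=1}^N\frac2nc_n^2,\qquad \mathcal R_N=\frac1{d^2}\sum_{i\ne j}\log\Big(1+\frac1{N|x_i-x_j|}\Big).
$$
*Then*
$$
|I_{\delta,N}-\mathcal C|+|I_{\delta,N}-S_N|\le C\Big(\mathcal R_N+\delta\log(2N)+\frac Ld\Big).
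$$

The spacings enter only through the average $\mathcal R_N$, which is at most $1/(N\min_{i\ne j}|x_i-x_j|)$. Under the hypotheses of [1], the error is therefore $O(d^{\alpha-1})$. If the minimum spacing is at least $d^{-p}$ for a fixed $p$, the choice $N=\lceil d^{p+1}\rceil$, $\delta=1/d$ gives an error $O_p(\log d/d)$.

### 4.1 Two-sided estimates

We use the Jacobi law for two random projections ([18]; [1, Lemma 3.1]). It says that the $m$ real parts $y_j$ of the eigenvalue pairs of $\tilde AB$ have density proportional to $\prod_{i<j}(y_i-y_j)^2$ on $[-1,1]^m$.

Put $w_j=e^{i\vartheta_j}$ and $y_j=\cos\vartheta_j$. The $d$ points $w_j,\bar w_j$ satisfy
$$
\Delta=\prod_{i<j}4(y_i-y_j)^2\prod_j|2\sin\vartheta_j| .
$$
The spectrum is thus obtained by sampling $w\in\mathbb T^m$ from the law $\mathsf P$ with density $\Delta/Z$ relative to normalized Haar measure. The Haar average of $\log\Delta$ is zero, so Jensen's and Hadamard's inequalities give $1\le Z\le d^{d/2}$.

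In particular, $\mathbb E\,\Delta_\eta^{-1}\le1/Z\le1$. Using this in (3.1) and (3.7), we get
$$
I_{\delta,N}\ge\mathcal J_{\delta,N}-CL/d. \tag{4.1}
$$
The upper bounds come from a standard change of measure.

**Lemma 4.3.** *Let $w_1,\dots,w_m\in\mathbb T$ be independent, with densities at most $M$ relative to normalized Haar measure. Let $\mu$ be the mean empirical measure of the $d$ points $w_j,\bar w_j$. Suppose that the event*
$$
\mathcal S=\Big\{\big|\tfrac1m\textstyle\sum_j{\rm Re}\,w_j^n-c_n\big|<\delta\ \text{ for }1\le n\le N\Big\}
$$
*has probability at least $1-1/d$. Then $I_{\delta,N}\le\mathcal E(\mu)+C\log(dM)/d$.*

*Proof.* Call the product law $Q$. Against a density bounded by $M$, the integrals in $z$ of $\big|\log|z-z'|\big|$ and $\big|\log|z-\bar z|\big|$ are $O(\log 2M)$, uniformly in $z'\in\mathbb T$. In particular, $\mathcal E(\mu)=O(\log2M)$.

Expand $-\mathbb E_Q\log\Delta$ and $\frac{d^2}4\mathcal E(\mu)$ over ordered pairs of points. By independence, the terms agree except for the $2d$ pairs that involve a single index $j$. The relative entropy therefore satisfies
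$$
H(Q|\mathsf P)\le m\log M+\log Z-\mathbb E_Q\log\Delta\le\frac{d^2}4\mathcal E(\mu)+Cd\log(dM).
$$
Data processing gives $H(Q|\mathsf P)\ge-Q(\mathcal S)\log\mathsf P(\mathcal S)-\log2$. Since $I_{\delta,N}=-\frac4{d^2}\log\mathsf P(\mathcal S)$ and $1/Q(\mathcal S)\le1+2/d$, the lemma follows. ∎

For a first application, take $w_j=z_je^{i\zeta_j}$, where the $\zeta_j$ are independent Cauchy variables of scale $\gamma=\delta/(Nd^2)$. With probability at least $1-1/d$, all $|\zeta_j|$ are less than $\delta/N$, and then $\mathcal S$ holds. Here $\mu=\mu_{A(t)B,r}$ with $r=e^{-\gamma}$, and $\log M=O(L)$. So for every spectrum,
$$
I_{\delta,N}\le\mathcal E_r(A(t)B)+CL/d\le CL,\qquad r=e^{-\delta/(Nd^2)}. \tag{4.2}
$$

### 4.2 Derivation of the variational formula

The lower bound of Theorem 4.1 is (4.1). For the upper bound, put $\varepsilon=3\sqrt{L/d}$. If $\varepsilon>\delta/4$, the claim follows from (4.2).

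Otherwise, take a minimizer for $\mathcal J_{\delta-2\varepsilon,N}$. The $c_n$ are real, so we may average it with its complex conjugate and assume it is symmetric. Convolve it with the Poisson kernel of radius $1-\varepsilon/N$, and call the result $\mu$. The energy does not increase, the density is at most $2N/\varepsilon$, and $|\hat\mu(n)-c_n|\le\delta-\varepsilon$ for $n\le N$.

Sample the $w_j$ independently from $\mu$. Hoeffding's inequality gives
$$
\mathbb P\Big(\max_{n\le N}\big|\tfrac1m\textstyle\sum_j{\rm Re}\,w_j^n-\hat\mu(n)\big|\ge\varepsilon\Big)\le2Ne^{-9L/4}\le\frac1d. \tag{4.3}
$$
Lemmas 4.3 and 2.1 now yield $I_{\delta,N}\le\mathcal J_{\delta,N}+8L\varepsilon/\delta+CL/d$. This proves Theorem 4.1. ∎

### 4.3 Derivation of the Coulomb gas and OTOC formulas

Let $\sum'$ run over ordered pairs of eigenvalues $z_a,z_b$ of $A(t)B$ that belong to different conjugate pairs. It omits $2d$ of the $d^2$ ordered pairs. Since $|z_i-z_j||z_i-\bar z_j|=2|x_i-x_j|$,
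$$
-\frac2{d^2}{\sum}'\log|z_a-z_b|=\mathcal C+\frac{2\log2}d. \tag{4.4}
$$

In (4.2), use $|1-r^2z_a\bar z_b|\ge r|z_a-z_b|$ for the pairs in $\sum'$, and $|1-r^2z_a\bar z_b|\ge1-r^2$ for the others. This gives
$$
I_{\delta,N}\le\mathcal C+CL/d .
$$
In the other direction, (4.1), (2.3) and $|c_n|\le1$ give
$$
I_{\delta,N}\ge S_N-4\delta(1+\log N)-CL/d .
$$
It remains to show that $|S_N-\mathcal C|\le C(\mathcal R_N+L/d)$.

For $w\in\mathbb T$ and $h=|1-w|>0$, summation by parts gives $|\sum_{n>k}w^n/n|\le2/((k+1)h)$. If $Nh\ge1$, apply this with $k=N$. If $Nh<1$, apply it with $k=\lfloor1/h\rfloor$ and bound the intervening terms by $1/n$. In both cases,
$$
\Big|{\rm Re}\sum_{n=1}^N\frac{w^n}n+\log h\Big|\le C\log\Big(1+\frac1{Nh}\Big).
$$
Use this for the pairs of $\sum'$ in
$$
S_N=\frac2{d^2}\sum_{a,b}{\rm Re}\sum_{n=1}^N\frac{(z_a\bar z_b)^n}n .
$$
The distance $|z_a-z_b|$ is at least the difference of the real parts, so these pairs contribute (4.4) up to $O(\mathcal R_N)$. The omitted pairs contribute $O(\log(2N)/d)$. This proves Theorem 4.2. ∎

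## 5 Physical implications

### 5.1 Paulis minimize the FMI at given OTOCs

Let $d$ be even, and let $c_n$ be the OTOCs of any two traceless Hermitian contractions. They are real, so $\mu_{A(t)B,1}$ is symmetric. The estimate (4.3), applied to this measure, gives $m$ conjugate pairs whose moments $c_n'$ are within $\varepsilon=3\sqrt{L/d}$ of $c_n$ for $n\le N$. These pairs form the spectrum of $A'B'$ for traceless involutions $A',B'$ that are direct sums of $2\times2$ reflections.

If $\varepsilon\le\delta/2$, then
$$
\mathcal J_{\delta+\varepsilon,N}(c)\le\mathcal J_{\delta,N}(c')\le\mathcal J_{\delta-\varepsilon,N}(c). \tag{5.1}
$$
Lemma 2.1 and Theorem 4.1 therefore give
$$
I_{\delta,N}(A':B')=\mathcal J_{\delta,N}(c)+O\big(L^{3/2}/(\delta\sqrt d)\big).
$$
At fixed $N$ and $\delta$, the bound $\mathcal J_{\delta,N}$ in Theorem 3.5 is thus asymptotically attained for every set of OTOCs that such Hermitian operators can produce.

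### 5.2 Finite-order FMI and OTOC partial sums

Fix $N$, and consider traceless involutions with $d\to\infty$ whose OTOCs converge to $c_1,\dots,c_N$. Theorem 4.1, (5.1), Lemma 2.1 and lower semicontinuity of $\mathcal E$ give
$$
\lim_{\delta\to0}\lim_{d\to\infty}I_{\delta,N}=\mathcal J_{0,N}(c).
$$
This equals $S_N$ exactly when some admissible measure has $\hat\mu(n)=0$ for all $n>N$. Equivalently,
$$
1+2\sum_{n=1}^Nc_n\cos n\vartheta\ge0\quad\text{for all }\vartheta .
$$
Section 7 of [1] anticipates that a finite-order, or Rényi, FMI equals $S_N$. For the truncation used here, that statement requires this positivity condition. For example, $A(t)=B$ has $S_1=2$ but $\mathcal J_{0,1}=\infty$. The obstruction is the one behind the Gross–Witten–Wadia transition [20].

### 5.3 There is no converse for general spectra

Take $A(t)=A={\rm diag}(1,-1,0,0)\otimes\mathbf 1$ and $B={\rm diag}(0,0,1,-1)\otimes\mathbf 1$. All OTOCs vanish. However, for $\delta\le1/4$ the constraint from the word $a^2b^2$ gives
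$$
I_{\delta,N}(A:B)\ge I_{4\delta,1}(2A^2-\mathbf 1:2B^2-\mathbf 1).
$$
The two operators on the right are traceless involutions with $c_1=-1$. By Section 5.2, the right side diverges as $d\to\infty$ and then $\delta\to0$. So (1.1) can extend to general spectra only as an inequality.

### 5.4 Orbital free entropy

Let $\mathbf x,\mathbf y$ be finite self-adjoint tuples in a von Neumann algebra with a faithful normal tracial state $\tau$. We use the definition of $\chi_{\rm orb}(\mathbf x,\mathbf y)$ in [4]. Consider the probability that $(U\mathbf XU^\dagger,\mathbf Y)$ matches the moments of $(\mathbf x,\mathbf y)$ to a given order and tolerance, maximized over Hermitian matrix tuples $\mathbf X,\mathbf Y$ of norm at most $R$. Take $\limsup_d d^{-2}\log$ of this probability, then the infimum over order and tolerance, and finally the supremum over $R$.

**Corollary 5.1.** *If $a\in W^*(\mathbf x)$ and $b\in W^*(\mathbf y)$ are contractions with $\tau(a)=\tau(b)=0$, then*
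$$
-\chi_{\rm orb}(\mathbf x,\mathbf y)\ge\sum_{n\ge1}\frac{|\tau((ab)^n)|^2}{2n}.
$$

*Proof.* Fix $N$, $\epsilon>0$, and $R$ larger than the norms of the variables. Apply Kaplansky density, and lift to the universal C\*-algebra of self-adjoint tuples of norm at most $R$. This gives polynomials $p,q$ that are contractions on all such tuples and satisfy $\|p(\mathbf x)-a\|_2<\epsilon$ and $\|q(\mathbf y)-b\|_2<\epsilon$.

Choose the order large and the tolerance small. If the matching event is nonempty, then $|{\rm tr}\,p(\mathbf X)|,|{\rm tr}\,q(\mathbf Y)|\le2\epsilon$. Hence
$$
A=\frac{p(\mathbf X)-{\rm tr}\,p(\mathbf X)}{1+2\epsilon},\qquad B=\frac{q(\mathbf Y)-{\rm tr}\,q(\mathbf Y)}{1+2\epsilon}
$$
are traceless contractions that do not depend on $U$. On the matching event, $|{\rm tr}(\tilde AB)^n-\tau((ab)^n)|\le Cn\epsilon$ for $n\le N$.

Proposition 3.4 with $r=1-1/d$ and Markov's inequality bound $d^{-2}\log$ of the probability by
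$$
-\sum_{n=1}^N\frac1{2n}\big(|\tau((ab)^n)|-Cn\epsilon\big)_+^2+o(1),
$$
uniformly in $\mathbf X,\mathbf Y$. Let $\epsilon\to0$ and then $N\to\infty$. ∎

When $\mathbf x=a$ and $\mathbf y=b$ are trace-zero self-adjoint involutions, the two-projection formula [2, 3] gives equality. The inequality is therefore sharp.

## 6 Discussion and outlook

The coefficients $2/n$ were found in [1] from an exactly solvable eigenvalue distribution. Theorem 3.5 shows that the same coefficients turn measured OTOCs into a lower bound on the FMI for every pair of traceless contractions. Several questions remain.

- **Equality.** We have not shown that Pauli spectra are the only Hermitian spectra that attain a positive value of the bound.
- **Error terms.** The factor $\log^2d$ comes from Lemma 3.2 and is absent for involutions. It may be removable in general. For degenerate Pauli pairs with $\delta\lesssim d^{-1/2}$, the bounds (4.1) and (4.2) still hold, but we do not have matching bounds.
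- **Finite temperature.** Our argument uses that the OTOCs depend only on the eigenvalues of $\tilde AB$. A non-tracial reference state would need an additional idea.

## Appendix A. Proof of Lemma 3.1

We apply Okounkov's argument for asymptotic log-concavity of multiplicities [8] to fusion coefficients. The multiplicative structure of conformal blocks is known; see [11]. So is the fact that fusion rules approximate products of conjugacy classes [12–14]. We give the details in a form that allows degenerate $A$ and $B$. The dimension $d$ is fixed throughout this appendix.

### A.1 Results used

Let $\Lambda_\ell$ be the set of partitions $\ell\ge\lambda_1\ge\dots\ge\lambda_d=0$. Let $V_\lambda$ be the corresponding irreducible representation of $SU(d)$, with character $\chi_\lambda$ and dual weight $\lambda^*$. Define a point in the interior of $\mathfrak A$ by
$$
\theta^\lambda_i=\frac{2\pi}{\ell+d}\Big(\lambda_i-\frac{|\lambda|}d+\frac{d+1}2-i\Big).
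$$
Write $\mathsf N_{\lambda\kappa}^\nu$ for the fusion coefficients at level $\ell$. They satisfy $\mathsf N_{\nu0}^\nu=1$. We use three published results.

**(F1)** [10, Propositions 2.8 and 4.1.] Fix distinct $t_1,t_2,t_3\in\mathbb C$. Let $T=\sum_jt_jE^{(j)}$, where $E^{(j)}$ is the highest root vector acting on the $j$th tensor factor. Then $\mathsf N_{\lambda\kappa}^\nu$ is the dimension of
$$
\mathcal F_\ell(\lambda,\kappa,\nu)=\big\{f\in(V_\lambda\otimes V_\kappa\otimes V_{\nu^*})^{SU(d)}:\ T^{\ell+1}f=0\big\}.
$$

**(F2)** [Verlinde's formula; 10, Part III.] For $\lambda,\kappa,\sigma\in\Lambda_\ell$,
$$
\sum_{\nu\in\Lambda_\ell}\mathsf N_{\lambda\kappa}^\nu\,\chi_\nu(\theta^\sigma)=\chi_\lambda(\theta^\sigma)\chi_\kappa(\theta^\sigma).
$$

**(F3)** [9, Theorems 1.6 and 1.14.] Let $\Gamma_\ell\subset\mathbb Z^M$, $\ell\ge1$, be nonempty sets with $\Gamma_\ell+\Gamma_{\ell'}\subset\Gamma_{\ell+\ell'}$, and suppose that $\bigcup_\ell\Gamma_\ell/\ell$ is bounded. Its closure is a convex body. The uniform probability measures on $\Gamma_\ell/\ell$ converge weakly to normalized Lebesgue measure on this body, taken in its affine hull.

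### A.2 A log-concave limit of fusion coefficients

Realize $V_\lambda$ in the usual way, as a space of polynomials in the entries of a $d\times d$ matrix. It is spanned by products containing, for each $j<d$, exactly $\lambda_j-\lambda_{j+1}$ minors of size $j$ from the first $j$ rows. Then $V_\lambda V_{\lambda'}\subset V_{\lambda+\lambda'}$, and the Lie algebra acts by derivations.

The spaces $\mathcal F_\ell$ now consist of polynomials in three matrices, and $T$ is a derivation. Since $\nu\mapsto\nu^*$ is additive, the Leibniz rule gives
$$
\mathcal F_\ell(\lambda,\kappa,\nu)\,\mathcal F_{\ell'}(\lambda',\kappa',\nu')\subset\mathcal F_{\ell+\ell'}(\lambda+\lambda',\kappa+\kappa',\nu+\nu').
$$

Let ${\rm lead}(f)$ be the lexicographically largest exponent of a nonzero polynomial. It is additive under multiplication. On a finite-dimensional space of polynomials, the number of its values equals the dimension. Hence the sets
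$$
\Gamma_\ell=\big\{(\lambda,\kappa,\nu,{\rm lead}(f)):\ \lambda,\kappa,\nu\in\Lambda_\ell,\ 0\ne f\in\mathcal F_\ell(\lambda,\kappa,\nu)\big\}
$$
satisfy the hypotheses of (F3), and have exactly $\mathsf N_{\lambda\kappa}^\nu$ points above $(\lambda,\kappa,\nu)$.

Let $\mathfrak m_\ell$ be the probability measure on $\mathfrak A^3$ that gives $(\theta^\lambda,\theta^\kappa,\theta^\nu)$ weight proportional to $\mathsf N_{\lambda\kappa}^\nu$. The point $\theta^\lambda$ differs from a linear function of $\lambda/\ell$ by $O_d(1/\ell)$. Thus $\mathfrak m_\ell$ converges to a linear image $\mathfrak m$ of the uniform measure on a convex body, and $\mathfrak m$ is log-concave.

Write the coordinates on $\mathfrak A^3$ as $(\alpha,\beta,\theta)$. Since $\mathsf N_{\nu0}^\nu=1$, the third marginal of $\mathfrak m$ has full support. In particular, $\int\Delta(\theta)\,d\mathfrak m>0$.

### A.3 Identification of the limit

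By Weyl's character formula, $\Delta(\theta^\sigma)\chi_\nu(\theta^\sigma)$ is symmetric in $\sigma$ and $\nu$. Therefore (F2) can be rewritten as
$$
\sum_\nu\mathsf N_{\lambda\kappa}^\nu\,\Delta(\theta^\nu)\chi_\sigma(\theta^\nu)=\frac{\Delta(\theta^\lambda)\Delta(\theta^\kappa)}{\Delta(\theta^0)}\cdot\frac{\chi_\sigma(\theta^\lambda)\chi_\sigma(\theta^\kappa)}{\chi_\sigma(\theta^0)}. \tag{A.1}
$$
For fixed $\sigma$, the denominator $\chi_\sigma(\theta^0)$ tends to $\dim V_\sigma$ as $\ell\to\infty$. On the other hand, Schur's lemma gives, for every irreducible character of $SU(d)$ or $U(d)$,
$$
\mathbb E\,\chi(UAU^\dagger B)=\chi(A)\chi(B)/\chi(\mathbf 1). \tag{A.2}
$$

Multiply (A.1) by a continuous function $g(\theta^\lambda,\theta^\kappa)$ and sum over $\lambda,\kappa$. Divide by the same identity with $g=1$ and $\sigma=0$. The right side is then a ratio of Riemann sums. Let $\ell\to\infty$ and use (A.2). Since the functions $g(\alpha,\beta)\chi_\sigma(\theta)$ span a dense subspace of $C(\mathfrak A^3)$, we obtain
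$$
\Delta(\theta)\,\mathfrak m(d\alpha,d\beta,d\theta)=c\,\Delta(\alpha)\Delta(\beta)\,d\alpha\,d\beta\,P_{\alpha,\beta}(d\theta),\qquad c>0, \tag{A.3}
$$
where $P_{\alpha,\beta}$ is $P_{A,B}$ for matrices in the classes $\alpha,\beta$.

The function
$$
\frac{\Delta(\theta)}{\Delta_\eta(\theta)}=\prod_{i<j}\Big(1+\frac{\eta^2}{4\sin^2((\theta_i-\theta_j)/2)}\Big)^{-1/2}
$$
is log-concave on $\mathfrak A$, because $\sin^{-2}$ is log-convex on $(0,\pi)$ and sums of log-convex functions are log-convex.

Let $\mathcal K$ be the intersection of $\mathfrak A^2$ with a small ball around the classes of the given $A,B$. Multiply (A.3) by $\mathbf 1_{\mathcal K}(\alpha,\beta)/\Delta_\eta(\theta)$. The left side becomes a log-concave measure, so its $\theta$-marginal is log-concave. By the right side, this marginal is a positive multiple of a weighted average of $\Delta_\eta^{-1}P_{\alpha,\beta}$ over $\mathcal K$.

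Now shrink the ball. The function $\Delta_\eta^{-1}$ is continuous and positive, and $P_{\alpha,\beta}$ is weakly continuous in $(\alpha,\beta)$. The averages therefore converge weakly to $\Delta_\eta^{-1}P_{A,B}$, which is consequently log-concave. ∎

## Appendix B. Proof of Lemma 3.2

Put $W=\tilde AB$ and $p(z)=\det(1-zW)$. We first bound $p$ and $1/p$ near the unit circle, and then count eigenvalues.

### B.1 Symmetric functions of $A$ and $B$

Let $a_j$ be the eigenvalues of $A$, and let $\rho=|z|>0$. The inequality of arithmetic and geometric means gives
$$
|\det(1-zA)|^2\le(1+\rho^2+4\rho/d)^d\le e^2(1+\rho^2)^d. \tag{B.1}
$$
(A similar device is used for centered elementary symmetric polynomials in [19].)

For $\rho<1$ and $u\in[-1,1]$, concavity in $u$ gives
$$
\log(1+\rho^2-2\rho u)\ge\log(1-\rho^2)-u\log\frac{1+\rho}{1-\rho}.
$$
Apply this to $u_j={\rm Re}(za_j)/\rho$, which satisfy $|\sum_ju_j|\le2$. We obtain
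$$
|\det(1-zA)|^{-2}\le16\,(1-\rho^2)^{-d-2}. \tag{B.2}
$$

Let $f_k$ denote either the elementary symmetric functions $e_k$ ($0\le k\le d$) or the complete symmetric functions $h_k$ ($k\ge0$) of the eigenvalues. Up to sign, these are the Taylor coefficients of $\det(1-zA)$ and of its reciprocal. Put $F_k=f_k(\mathbf 1)$, which equals $\binom dk$ or $\binom{d+k-1}k$, and set $f_{-1}=F_{-1}=0$.

Apply Cauchy's estimate to (B.1) and (B.2), optimize over $\rho$, and use $n^n/(k^k(n-k)^{n-k})\le(n+1)\binom nk$. This gives
$$
|e_k(A)|^2\le e^2(d+1)\binom dk,\qquad |h_k(A)|^2\le16(d+k+3)\binom{d+k+2}k .
$$
In either case,
$$
|f_k(A)|^2\le(d+k)^CF_k, \tag{B.3}
$$
and the same holds for $B$.

### B.2 Moments of the characteristic polynomial

Define $\psi_{kl}=f_k\bar f_l-f_{k-1}\bar f_{l-1}$. This is zero or, up to sign, an irreducible character of $U(d)$. For $f=h$, it is the character of highest weight $(k,0,\dots,0,-l)$. For $f=e$, it equals $(e_ke_{d-l}-e_{k-1}e_{d-l+1})/\det$, and the claim is the dual Jacobi–Trudi identity for two columns.

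We have $F_{k-1}F_{l-1}/(F_kF_l)=kl/M$, where $M$ is the integer $(d-k+1)(d-l+1)$ or $(d+k-1)(d+l-1)$, respectively. If $\psi_{kl}\ne0$, then $\psi_{kl}(\mathbf 1)\ne0$, so $M\ne kl$ and
$$
\frac{F_kF_l+F_{k-1}F_{l-1}}{|\psi_{kl}(\mathbf 1)|}=\frac{M+kl}{|M-kl|}\le M+kl .
$$
With (B.3), this gives $|\psi_{kl}(A)|^2\le(d+k+l)^C|\psi_{kl}(\mathbf 1)|$, and likewise for $B$. By (A.2),
$$
|\mathbb E\,\psi_{kl}(W)|\le(d+k+l)^C .
$$
Since $f_k\bar f_l=\sum_{j=0}^{\min(k,l)}\psi_{k-j,l-j}$, a bound of the same form holds for $|\mathbb E\,f_k(W)\overline{f_l(W)}|$. Summing the power series gives
$$
\mathbb E\big(|p(z)|^2+|p(z)|^{-2}\big)\le2\sum_{k,l\ge0}(1-1/d)^{k+l}(d+k+l)^C\le d^{C},\qquad|z|=1-1/d. \tag{B.4}
$$

### B.3 Counting eigenvalues

By (B.4) and Markov's inequality, with probability at least $1/2$ the average of $|p|^2+|p|^{-2}$ over $|z|=1-1/d$ is at most $2d^C$. We work on this event.

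Cauchy's formula, applied to $p$ and $1/p$, gives $|{\rm Re}\log p|\le C\log d$ on $|z|\le1-2/d$. Take the branch with $\log p(0)=0$. The Schwarz integral formula on that disc then gives
$$
|{\rm Im}\log p(z)|\le C\log^2d,\qquad|z|=\rho\equiv1-3/d, \tag{B.5}
$$
because its kernel has $L^1$ norm $O(\log d)$ at these points.

Let $\varsigma$ be the $2\pi$-periodic function equal to $\frac12-\frac u{2\pi}$ on $[0,2\pi)$. Put
$$
Y(u)=\sum_{j=1}^d\varsigma(u-\theta_j),\qquad H=\sup|Y| .
$$
For $u<u'$, the difference $Y(u')-Y(u)$ is the number of eigenangles in $(u,u']$, counted periodically, minus $d(u'-u)/2\pi$. In particular, $Y$ decreases at rate at most $d/2\pi$.

The Fourier series $\varsigma(u)=\sum_{n\ge1}\sin(nu)/(\pi n)$ shows that the Poisson average of $Y$ at radius $\rho$ is $\pi^{-1}{\rm Im}\log p(\rho e^{-iu})$. Choose an absolute constant $K_0$ such that this Poisson kernel gives mass at least $3/4$ to the arc $[-K_0/d,K_0/d]$.

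Suppose that $Y(u_0)\ge2H/3$. Then $Y\ge2H/3-K_0/\pi$ on $[u_0,u_0+2K_0/d]$. The Poisson average at the midpoint of this interval is at least $H/4-K_0/\pi$. If instead $Y(u_0)\le-2H/3$, the interval to the left of $u_0$ gives the opposite bound. One of these cases occurs, so (B.5) implies $H\le C\log^2d$.

The number of eigenangles in any interval thus differs from $d/2\pi$ times its length by at most $2H$. The closed interval $[\theta_{i+k},\theta_i]$ contains at least $k+1$ eigenangles, and its interior contains at most $k-1$. This proves the lemma with $D=C\log^2d$. ∎
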